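# Which deep linear networks have intrinsic training dynamics?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on the factors of a linear network induces a dynamic on their product. This dynamic is called intrinsic when, for every loss, its metric depends only on the product and the initialization. Marcotte, Peyré and Gribonval proved that relaxed balanced initializations of square networks have this property. Converse statements, due to them and to Tao, concern two layers. We give a necessary and sufficient condition at every depth. We first discard the neurons that training cannot reach, and assume that all remaining widths are at least three and that the product map has maximal rank at initialization. The dynamic is then intrinsic if and only if the number of pairs of unequal eigenvalues of the imbalance matrices equals an explicit integer determined by the widths. In that case the metric is the divided difference of a real-rooted polynomial. Consequently, relaxed balance is necessary for square networks of any depth, strictly tapering networks with full-rank layers are never intrinsic, and wide networks of any depth have intrinsic initializations that are not relaxed balanced.

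## 1 Introduction

The loss of a linear network depends on its weights $\theta=(U_1,\dots,U_L)$ only through $Z=U_L\cdots U_1$. Under gradient flow, $\dot Z=-M(\theta)\nabla f(Z)$ for a positive semi-definite operator $M(\theta)$. We determine when the weights can be eliminated from this equation.

**Sufficient conditions.** For balanced initializations, $Z$ follows a Riemannian gradient flow (Arora et al., 2018; Bah et al., 2022). Marcotte, Peyré and Gribonval (2026), cited below as MPG, formalized this as the *intrinsic dynamic property*. They proved it for *relaxed balanced* initializations, where each conserved matrix $U_{i+1}^\top U_{i+1}-U_iU_i^\top$ is a multiple of the identity. Their Theorem 3.8 treats narrow two-layer networks, extending Dominé et al. (2025), and their Theorem 3.11 treats square networks of any depth. Wide two-layer networks have a second family, with one positive and one negative eigenvalue (Zhang and Peyré, 2026; Tao, 2026).

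**Necessary conditions.** MPG (Theorem 3.9) show that a stronger form of the property forces relaxed balance when $L=2$, both factors have full rank, and the hidden width is at most the larger outer width. Tao (2026) settles the wider two-layer case that they left open. Tao also shows that the dynamic and metric properties agree for analytic parametrizations under constant-rank hypotheses. Achour et al. (2025) show that, for generic values of the conserved matrices, $M$ is not a global function of these matrices and $Z$. We know of no earlier classification for $L\ge3$, even for square layers.

**Conservation laws and dimension counts.** The two-layer proofs use the fact that the gradient fields are linear and generate a classical Lie algebra (Marcotte et al., 2023). For $L\ge3$ the fields are nonlinear, and even counting their conservation laws is delicate (Nguyen and Montúfar, 2026). Our argument does not compute this Lie algebra. Our criterion reduces to Tao's dimension count when $L=2$. It is of the same kind as the index of rigidity of Katz (1996) and the dimension formulas for quiver moment maps (Crawley-Boevey, 2001). Lindsey and Menon (2025) describe the moment map of linear networks.

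**Contributions.** Theorem 3.1 characterizes the intrinsic dynamic and metric properties at any depth by one equality between integers. Its main ingredient is Proposition 3.2, which shows that an intrinsic dynamic forces the network to split along the singular vectors of $Z$. Theorem 3.3 determines all the resulting metrics and shows that they stay valid far from the initialization. Corollary 3.4 and Example 3.5 apply the criterion to specific architectures.

## 2 Training dynamics of linear networks

Let $L\ge2$ and $E_i=\mathbb R^{n_i}$ for $0\le i\le L$. A network is a tuple $\theta=(U_1,\dots,U_L)$ of maps $U_j:E_{j-1}\to E_j$. Write $U_{j:i}=U_j\cdots U_i$, where empty products are identities, and $Z=\phi(\theta)=U_{L:1}$. Set
$$D=\sum_{j=1}^L n_jn_{j-1},\qquad r=\min_i n_i,\qquad N=r(n_0+n_L-r).$$
Thus $N$ is the dimension of the manifold of $n_L\times n_0$ matrices of rank $r$.

### 2.1 Intrinsic dynamics

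For a matrix $G$, the gradient $X_G$ of $\theta\mapsto\langle G,\phi(\theta)\rangle$ has components
$$(X_G)_j=U_{L:j+1}^\top\,G\,U_{j-1:1}^\top. \tag{1}$$
The gradient flow of $f\circ\phi$ is $\dot\theta=-X_{\nabla f(Z)}$. It gives $\dot Z=-M(\theta)\nabla f(Z)$, where $M=\partial\phi\,\partial\phi^\top$ acts by
$$MG=\sum_{j=1}^L S_jGT_j,\qquad S_j=U_{L:j+1}U_{L:j+1}^\top,\qquad T_j=U_{j-1:1}^\top U_{j-1:1}. \tag{2}$$
We abbreviate $P=S_{L-1}=U_LU_L^\top$ and $Q=T_2=U_1^\top U_1$. A *conservation law* is a $\mathcal C^1$ function annihilated by every $X_G$.

**Definition 2.1** (MPG). An initialization $\theta_0$ has the *intrinsic dynamic property* if there are a neighborhood $\Omega$ of $\theta_0$ and a map $K$ such that, for every $f\in\mathcal C^2$, the gradient flow from $\theta_0$ satisfies $M(\theta(t))=K(Z(t))$ until it leaves $\Omega$. It has the *intrinsic metric property* if there are finitely many conservation laws and a $\mathcal C^1$ map $K$ such that $M=K\circ\phi$ near $\theta_0$ on their level set through $\theta_0$.

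The metric property implies the dynamic property.

### 2.2 Conservation laws and hidden rotations

The *imbalances* $\mathbf h=(H_1,\dots,H_{L-1})$, where $H_i=U_{i+1}^\top U_{i+1}-U_iU_i^\top$, are conservation laws with values in symmetric matrices. A network is *balanced* if $\mathbf h=0$.

For square matrices $A=(A_1,\dots,A_{L-1})$ acting on the hidden layers, put $A_0=A_L=0$ and
$$(A\cdot\theta)_j=A_jU_j-U_jA_{j-1}.$$
This vector lies in $\ker\partial\phi(\theta)$. Let $\mathfrak k$ and $\mathfrak s$ be the spaces of skew-symmetric and symmetric tuples. The vectors of $\mathfrak k\cdot\theta$ are infinitesimal rotations of the hidden layers, and they preserve $M$.

### 2.3 Recoverability up to rotations

A *subnetwork* is a family of subspaces of the $E_i$ that is stable under all $U_j$ and $U_j^\top$. Its orthogonal complement is also a subnetwork.

**Definition 2.2.** The *core* of $\theta$ is the smallest subnetwork containing $E_0$ and $E_L$. The network is *minimal* if it equals its core. It is *regular* if $\partial\phi(\theta)$ has the largest possible rank, namely $N$.

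By (1), training moves only the core, and $Z$ and $M$ are those of the core. So $\theta_0$ has the intrinsic dynamic property exactly when its core does, and we may restrict to minimal networks. Minimality is an open condition and is preserved by the flows of the $X_G$.

If $Z$ has rank $r$, then both $\theta$ and its core are regular, with the same $r$. Regular networks with $Z=0$ also exist (Example 3.5).

List the eigenvalues $\lambda_k(H_i)$ with multiplicity, and define
$$\nu(\theta)=\sum_{i=1}^{L-1}\#\{k<l:\lambda_k(H_i)\ne\lambda_l(H_i)\},\qquad \nu_*=N-D+\sum_{i=1}^{L-1}n_i^2 .$$
In terms of the increments $d_j=n_j-n_{j-1}$,
$$\nu_*=-\sum_{i<j}d_id_j-(n_0-r)(n_L-r). \tag{3}$$

The next proposition, proved in Appendix A, counts the directions that change neither $\phi$ nor $\mathbf h$, modulo hidden rotations.

**Proposition 2.3.** *If $\theta$ is minimal, then $\partial\mathbf h(\theta)$ is surjective and*
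$$\kappa(\theta):=\dim\frac{\ker\partial\phi(\theta)\cap\ker\partial\mathbf h(\theta)}{(\mathfrak k\cdot\theta)\cap\ker\partial\mathbf h(\theta)}=\nu(\theta)+D-\sum_{i=1}^{L-1}n_i^2-\operatorname{rank}\partial\phi(\theta). \tag{4}$$
*If $\theta$ is also regular, then $\nu(\theta)-\nu_*=\kappa(\theta)\ge0$.*

## 3 Classification at arbitrary depth

### 3.1 The intrinsic initializations

**Theorem 3.1.** *Let $L\ge2$ and $r\ge3$, and let $\theta_0$ be minimal and regular. The following are equivalent:*

- *(i) $\theta_0$ has the intrinsic dynamic property;*
- *(ii) $\theta_0$ has the intrinsic metric property;*
- *(iii) $\ker\partial\phi(\theta_0)\cap\ker\partial\mathbf h(\theta_0)\subseteq\mathfrak k\cdot\theta_0$;*
- *(iv) $\nu(\theta_0)=\nu_*$.*

*The implications (iv) $\Leftrightarrow$ (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i) hold for every $r\ge1$.*

The proof is in Appendix D. Condition (iii) is the recoverability criterion of MPG (Theorem 2.17), taken modulo hidden rotations. The difficult implication is (i) $\Rightarrow$ (iv), because $M$ contains only a few products of the weights, and only through their sum (2).

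A *word* is a composable product of letters $U_j$ and $U_j^\top$. It is a *boundary word* if its source and target layers belong to $\{E_0,E_L\}$. The identities of these two layers count as boundary words. The *orbit* of $\theta_0$ is the set reached by following finitely many of the fields $X_G$. Let $\Gamma$ denote $ZZ^\top$ on $E_L$ and $Z^\top Z$ on $E_0$.

**Proposition 3.2.** *Let $r\ge3$, and let $\theta_0$ be regular with the intrinsic dynamic property. Then $\Gamma w=w\Gamma$ on the orbit of $\theta_0$, for every boundary word $w$.*

The proof, in Appendix C, follows the orbit to infinity, where the rescaled network becomes balanced. There, an entry of a word between two singular directions is isolated by varying a third singular value. This is why we need $r\ge3$.

### 3.2 The intrinsic metrics

For a polynomial $p$, write $p[x,y]=(p(x)-p(y))/(x-y)$ and $p[x,x]=p'(x)$. Given $\rho\in\mathbb R^L$, let $p(x)=\prod_j(x-\rho_j)$. Let $Z=\sum_{a\le r}z_au_av_a^\top$ be a singular value decomposition of a matrix of rank $r$, and complete $(u_a)$ and $(v_b)$ to orthonormal bases. Define
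$$K_\rho(Z)\,(u_av_b^\top)=p[x_a,y_b]\;u_av_b^\top. \tag{5}$$
Here, for $a\le r$, the number $x_a=y_a$ is the largest solution of $p(x)=z_a^2$. For indices above $r$, we set $x_a=\rho_L$ and $y_b=\rho_1$.

**Theorem 3.3.** *Under the hypotheses of Theorem 3.1, suppose that its conditions hold. Then there is $\rho\in\mathbb R^L$ such that $M(\theta)=K_\rho(Z)$ at every point of the orbit of $\theta_0$ where $Z$ has rank $r$.*

The proof is in Appendix E. The formula therefore holds for every loss, at all times at which the rank is $r$.

To interpret it, take hidden widths $r$ and $U_j=\operatorname{diag}(\sqrt{x_a-\rho_j})_{a\le r}$ in the singular bases of $Z$. This network has product $Z$ and imbalances $H_i=(\rho_i-\rho_{i+1})\mathrm{Id}$. It satisfies $M=K_\rho(Z)$, because
$$p[x,y]=\sum_{j}\prod_{k>j}(x-\rho_k)\prod_{k<j}(y-\rho_k).$$
So every metric in Theorem 3.3 is that of a narrow relaxed balanced network. For $L=2$ this was observed by Tao (2026).

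### 3.3 Application to specific architectures

**Corollary 3.4.** *Let $L\ge2$ and $r\ge3$.*

- *(a) If all hidden widths equal $r$ and $\phi(\theta_0)$ has rank $r$, then $\theta_0$ has the intrinsic dynamic property if and only if it is relaxed balanced.*
- *(b) If $n_0,\dots,n_L$ is monotone and takes at least three values, then no initialization with full-rank layers has the property, even a relaxed balanced one.*
- *(c) For any widths, the initializations with the property form a null set.*

*Proof.* In (a) and (b) the network is minimal and regular. Formula (3) gives $\nu_*=0$ in (a) and $\nu_*<0$ in (b), so Theorem 3.1 applies. For (c), almost every $\theta_0$ is regular, and Proposition 3.2 imposes the nontrivial polynomial equation $ZZ^\top P=PZZ^\top$. ∎

Part (a) contains the converse of Theorem 3.11 of MPG for invertible layers.

**Example 3.5.** Let $n_0,n_L\ge3$, and take every hidden layer equal to $E_0\oplus E_L$. Set
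$$U_1=\begin{pmatrix}\alpha_1\mathrm{Id}\\0\end{pmatrix},\qquad U_j=\begin{pmatrix}\alpha_j\mathrm{Id}&0\\0&\beta_j\mathrm{Id}\end{pmatrix}\ (1<j<L),\qquad U_L=\begin{pmatrix}0&\beta_L\mathrm{Id}\end{pmatrix},$$
with positive coefficients, and put $\beta_1=\alpha_L=0$. This network is minimal, and it is regular because $T_L\succ0$.

Here $\nu_*=n_0n_L$, while $\nu$ is $n_0n_L$ times the number of changes in the sequence $(\beta_j^2-\alpha_j^2)_{j=1}^L$. So the dynamic is intrinsic exactly when this sequence changes once. Such networks exist at every depth and are not relaxed balanced. With all the positive coefficients equal to one, the dynamic is intrinsic for $L=2$ and for no $L\ge3$.

**Remark 3.6.** Some lower bound on $r$ is needed. Take Example 3.5 with $n_0=n_L=1$, $L=3$ and unit coefficients. The orbit is a curve on which $Z$ is strictly monotone, so (i) holds, although $\nu=2>\nu_*=1$.

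## Conclusion

For minimal regular linear networks of width at least three, the product has an intrinsic dynamic exactly when the weights are locally determined, up to hidden rotations, by the product and the imbalances. This can be read from eigenvalue multiplicities, and the metric is always (5). We have not settled whether (i) implies (iv) when $r=2$ and $L\ge3$. We have also not classified the case $r=1$, nor initializations whose core is not regular.

## References

- E. M. Achour, K. Kohn, H. Rauhut. The Riemannian geometry associated to gradient flows of linear convolutional networks. arXiv:2507.06367, 2025.
- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
- B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Inf. Inference* 11, 2022.
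- W. Crawley-Boevey. Geometry of the moment map for representations of quivers. *Compositio Math.* 126, 2001.
- C. Dominé et al. From lazy to rich: exact learning dynamics in deep linear networks. ICLR, 2025.
- N. Katz. *Rigid Local Systems.* Princeton University Press, 1996.
- K. Lindsey, G. Menon. Regularization implies balancedness in the deep linear network. arXiv:2511.01137, 2025.
- S. Marcotte, R. Gribonval, G. Peyré. Abide by the law and follow the flow: conservation laws for gradient flows. NeurIPS, 2023.
- S. Marcotte, G. Peyré, R. Gribonval. Intrinsic training dynamics of deep neural networks. ICLR, 2026. arXiv:2508.07370.
- T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan* 18, 1966.
- K. Nguyen, G. Montúfar. On parameter symmetries and conservation laws in gradient flow. arXiv:2609.34549, 2026.
- H. Sussmann. Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.* 180, 1973.
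- S. Tao. When parameter gradient flows close in representation space. arXiv:2610.27474, 2026.
- S. Y. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

## Appendix A. Words, and proof of Proposition 2.3

We write $|w|$ for the length of a word and $e_{ab}$ for matrix units. The *transposed network* is $(U_L^\top,\dots,U_1^\top)$. Passing to it exchanges input and output.

By (1), the derivative of a boundary word along $X_G$ is
$$X_Gw=\sum_{\text{letters }U_j}w'Gw''+\sum_{\text{letters }U_j^\top}w'G^\top w''. \tag{6}$$
The sums run over the letters of $w$, and $w',w''$ are the following boundary words:

- if $w=uU_jv$, then $w'=uU_{L:j+1}^\top$ and $w''=U_{j-1:1}^\top v$;
- if $w=uU_j^\top v$, then $w'=uU_{j-1:1}$ and $w''=U_{L:j+1}v$.

A *run* is a maximal block of consecutive letters that are all transposed or all untransposed. The boundary words with at most one run are $Z$, $Z^\top$ and the identities. We will use the next lemma for three inductions on the number of runs.

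**Lemma A.1.** *Let $w$ be a boundary word with $k\ge1$ runs.*

- *For letters outside its rightmost run, $w'$ has at most $k$ runs.*
- *For a letter $U_j$ (resp. $U_j^\top$) of its rightmost run, $w''=T_j$ (resp. $w''=S_j$).*

*Every boundary word with $k+1$ runs is, for some such $w$, either $wZ$, or $wZ^\top$, or the word $w'$ attached to a letter of the rightmost run.*

*Proof.* A letter outside the rightmost run is preceded by at most $k-1$ runs, which gives the first claim. The second follows from the definition of $w''$.

For the last claim, suppose by symmetry that the given word is $uU_{L:j+1}^\top$, where $u$ has $k$ runs and ends with $U_{j+1}$. If $j=0$, it is $uZ^\top$. Otherwise take $w=uU_{j:1}$ and the letter $U_j$ following $u$. ∎

For a tangent vector $\xi$ and a sign $\epsilon$, let $d^\epsilon_\xi w$ be defined by the Leibniz rule from $d^\epsilon_\xi U_j=\xi_j$ and $d^\epsilon_\xi U_j^\top=\epsilon\xi_j^\top$. Thus $d_\xi^+$ is the usual derivative. The next lemma is a form of the classical uniqueness of minimal realizations.

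**Lemma A.2.** *Let $\theta$ be minimal.*

- *(a) Any minimal network with the same values of all boundary words differs from $\theta$ by isometries of the hidden layers.*
- *(b) The map $A\mapsto A\cdot\theta$ is injective on $\mathfrak k$ and on $\mathfrak s$. Moreover, $d^+_\xi$ (resp. $d^-_\xi$) kills all boundary words if and only if $\xi\in\mathfrak k\cdot\theta$ (resp. $\xi\in\mathfrak s\cdot\theta$).*

*Proof.* By minimality, $E_i$ is spanned by the vectors $ue$, where $e$ lies in $E_0$ or $E_L$ and $u$ is a word with target $E_i$. Their inner products are given by boundary words. This proves (a).

For (b), write $d=d_\xi^\epsilon$. If $\xi=A\cdot\theta$ with $A_i^\top=-\epsilon A_i$, then telescoping gives $du=A_iu$ for each word $u$ from a boundary layer to $E_i$. So $d$ kills boundary words, and $\xi=0$ forces $A=0$.

Conversely, suppose $d$ kills boundary words. From $d(\tilde u^\top u)=0$ we get
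$$\langle(du)e,\tilde u\tilde e\rangle=-\epsilon\langle ue,(d\tilde u)\tilde e\rangle .$$
Hence $A_i(ue)=(du)e$ defines a linear map, with $A_i^\top=-\epsilon A_i$ and $A_0=A_L=0$. Finally, $d(U_ju)=\xi_ju+U_j\,du$ gives $\xi=A\cdot\theta$. ∎

**Proof of Proposition 2.3.** For $A\in\mathfrak s$, the gradient of $\sum_i\operatorname{tr}(A_iH_i)$ is $-2A\cdot\theta$. By Lemma A.2, $\partial\mathbf h$ is therefore surjective. Also $(\ker\partial\mathbf h)^\perp=\mathfrak s\cdot\theta\subseteq\ker\partial\phi$, so the numerator in (4) has dimension $D-\operatorname{rank}\partial\phi-\dim\mathfrak s$.

For $B\in\mathfrak k$ we have $\partial\mathbf h(B\cdot\theta)=([B_i,H_i])_i$. The commutator with $(H_i)_i$ has rank $\nu$ on each of $\mathfrak k$ and $\mathfrak s$. So the denominator has dimension $\dim\mathfrak k-\nu$. Since $\dim\mathfrak k+\dim\mathfrak s=\sum_{i=1}^{L-1}n_i^2$, formula (4) follows. ∎

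We also need a dual description of $\kappa$. Put
$$\mathcal V^-(\theta)=\ker\partial\phi(\theta)\cap(\mathfrak k\cdot\theta)^\perp .$$
For minimal $\theta$, this space has dimension $D-\operatorname{rank}\partial\phi-\dim\mathfrak k$. For $A\in\mathfrak s$ and $B\in\mathfrak k$,
$$\langle A\cdot\theta,B\cdot\theta\rangle=-\tfrac12\sum_i\operatorname{tr}\big(B_i[H_i,A_i]\big).$$
So $\mathcal V^-\cap(\mathfrak s\cdot\theta)$ has dimension $\dim\mathfrak s-\nu$. Lemma A.2(b) and (4) then give
$$\kappa(\theta)=\text{rank of the map }\ \xi\mapsto(d^-_\xi w)_{w\text{ boundary}}\ \text{ on }\mathcal V^-(\theta). \tag{7}$$

## Appendix B. From gradient flows to orbits

We use the orbit theorem (Nagano, 1966; Sussmann, 1973). It states that each orbit of a family of real-analytic vector fields on an open set is a connected immersed analytic submanifold, whose tangent space at each point is the value there of the generated Lie algebra.

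A curve is *horizontal* if $\dot\theta=X_{G(t)}(\theta)$ for some continuous $G(t)$. Such a curve stays in one orbit. We call an orbit $\mathcal O$ *intrinsic* if $(\phi,M)|_{\mathcal O}$ has rank at most $N$ everywhere. Near a regular point, $\phi|_{\mathcal O}$ has rank $N$. So on an intrinsic orbit, $M$ is an analytic function of $Z$ near each regular point.

The argument for the next lemma, by approximation with embedded arcs, is due to Tao (2026). We include it because we cannot assume that the Lie algebra has constant rank around $\theta_0$.

**Lemma B.1.** *If $N\ge3$ and $\theta_0$ is regular with the intrinsic dynamic property, then its orbit $\mathcal O$ is intrinsic.*

*Proof.* Shrink $\Omega$ so that $\phi$ is a submersion of $\Omega$ onto an $N$-dimensional submanifold. A horizontal curve from $\theta_0$ in $\Omega$ is determined by its projection $z(t)$, and depends continuously on it in the $\mathcal C^1$ topology.

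Suppose that $z:[0,1]\to\phi(\Omega)$ is a smooth embedding whose lift stays in $\Omega$, and put $G(t)=M(\theta(t))^+\dot z(t)$. Extend $z$ and $G$ slightly beyond $[0,1]$. Choose a smooth function $\tau$ near the arc with $\tau(z(t))=t$, and set
$$f(Y)=-\int_0^{\tau(Y)}\langle G,\dot z\rangle\,dt-\big\langle G(\tau(Y)),\,Y-z(\tau(Y))\big\rangle .$$
Then $\nabla f(z(t))=-G(t)$. After cutting $f$ off away from the arc, the lift is a gradient flow. Therefore $M(\theta(1))=K(z(1))$.

Now let $\theta$ be reachable from $\theta_0$ inside $\Omega$, with $\phi(\theta)\ne\phi(\theta_0)$. After reparametrization, $\theta$ is the endpoint of a smooth horizontal curve. Since $N\ge3$, its projection is a $\mathcal C^1$ limit of embeddings with the same endpoints. Passing to the limit gives $M(\theta)=K(\phi(\theta))$.

These points form a nonempty open subset of $\mathcal O$, on which $(\phi,M)$ has rank $N$. Analyticity extends the rank bound to $\mathcal O$. ∎

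Suppose that $\theta$ is balanced and $Z=\operatorname{diag}(z_1,\dots,z_r)$, padded with zeros, with all $z_a>0$. Then $U_j=\operatorname{diag}(z_a^{1/L})$ in suitable orthonormal hidden bases (Arora et al., 2018). So every nonempty boundary word equals
$$\bar w=\operatorname{diag}\big(z_1^{|w|/L},\dots,z_r^{|w|/L}\big), \tag{8}$$
again padded with zeros. For empty words we put $\bar w=\mathrm{Id}$.

**Lemma B.2.** *If $Z=\phi(\theta)$ has rank $r\ge1$, then the ray $(tZ)_{t\ge1}$ has a horizontal lift $\theta(t)$ starting at $\theta$. The family $t^{-1/L}\theta(t)$ is bounded, and its limit points as $t\to\infty$ are balanced with product $Z$.*

*Proof.* The map $(\phi,\mathbf h)$ is proper. Otherwise, normalizing an unbounded sequence would give a nonzero balanced network with zero product. This is impossible, since a balanced network has $ZZ^\top=P^L$ and layers of equal norm.

Points whose product has rank $r$ are regular, so the lift exists locally. It exists for all $t$ by properness. Finally, $t^{-1/L}\theta(t)$ has product $Z$ and imbalances $t^{-2/L}H_i$. ∎

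Call $\theta$ *simple* if $Z$ has $r$ distinct positive singular values. The orbit of a regular point contains simple points, since its image under $\phi$ contains an $N$-dimensional manifold. By analyticity they are open and dense in the orbit.

## Appendix C. Proof of Proposition 3.2

Let $\mathcal S$ be the union of all intrinsic orbits. It is invariant under dilations and under orthogonal changes of basis in all layers. By Lemma B.1 it contains the orbit $\mathcal O$ of $\theta_0$.

Apply Lemma B.2 at a simple point of $\mathcal O$. This gives a simple balanced network $\theta^*$ that is a limit of dilated points of $\mathcal O$. Choose bases in which all layers of $\theta^*$ are diagonal, as above, and let
$$\Sigma=\{\theta\in\mathcal S:\ Z=\operatorname{diag}(z_1,\dots,z_r),\ z_1>\dots>z_r>0\}.$$
In this appendix $x_a=z_a^{2/L}$, with $z_a=x_a=0$ for $a>r$. An entry $w_{ab}$ of a boundary word is *odd* if $a\ne b$ and $\min(a,b)\le r$. We will show that all odd entries vanish on $\Sigma$ near $\theta^*$.

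**Step 1: A ring of functions and its derivations.** Let $\mathcal A$ be the ring of germs at $\theta^*$ of functions on $\Sigma$ that are analytic functions of finitely many entries of boundary words. Let $\mathfrak b$ be the ideal generated by the entries of all $w-\bar w$, with $\bar w$ as in (8). It contains the odd entries. We write $\equiv$ for congruence modulo $\mathfrak b^2$.

Replacing each $w$ by $\bar w$ in an analytic expression changes it by an element of $\mathfrak b$. For $M$ this substitution gives
$$\bar Me_{ab}=\mu(x_a,x_b)e_{ab},\qquad \mu(x,y)=\sum_{j=1}^Lx^{L-j}y^{j-1}.$$

Both $M$ and $\bar M$ are invertible on $\mathcal T=\operatorname{span}\{e_{ab}:\min(a,b)\le r\}$, which is the tangent space to the rank-$r$ matrices at $Z$. Let $V\in\mathcal T$ depend analytically on $z_1,\dots,z_r$, and let $G,\bar G\in\mathcal T$ solve $MG=V=\bar M\bar G$. Then $G$ has entries in $\mathcal A$, and
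$$G\equiv\bar G-\bar M^{-1}(M-\bar M)\bar G. \tag{9}$$
We use two kinds of vector fields:

- For $c\le r$, the field $\partial_c$ is $X_G$ with $V=\partial Z/\partial x_c$.
- For distinct $b,c\le r$, let $J=e_{bc}-e_{cb}$ act on $E_0$. The field $R=R_{bc}$ is $X_G$ with $V=ZJ=z_be_{bc}-z_ce_{cb}$, plus the input rotation $\dot U_1=-U_1J$. It leaves $Z$ fixed.

Their flows preserve $\Sigma$, so by (6) they act as derivations of $\mathcal A$. They also preserve the set of balanced networks with diagonal product. Hence the expression for the derivative of $w-\bar w$ vanishes under the substitution (8), and so it lies in $\mathfrak b$. These derivations therefore preserve $\mathfrak b$ and $\mathfrak b^2$.

**Step 2: Separation by a third index.** We claim that
$$\partial_cw_{ab}\equiv0\qquad\text{if $w_{ab}$ is odd and }c\notin\{a,b\}. \tag{10}$$
For $\partial_c$, the matrix $\bar G$ is a multiple of $e_{cc}$. By (2) and (9), $G_{pq}\in\mathfrak b$ unless $p=q=c$, and $G_{pq}\in\mathfrak b^2$ if neither index is $c$. Since $w'_{ac},w''_{cb}\in\mathfrak b$, every product $w'_{ap}G_{pq}w''_{qb}$ lies in $\mathfrak b^2$. The same holds with $G^\top$, so (6) gives (10).

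Applying powers of $x_c\partial_c$ and inverting a Vandermonde matrix gives the rule
$$\sum_kF_kx_c^k\equiv0\ \text{ and }\ \partial_cF_k\equiv0\text{ for all }k\quad\Longrightarrow\quad F_k\equiv0\text{ for all }k. \tag{11}$$

**Step 3: Use of the intrinsic property.** Fix one field $R$. Starting from $\theta\in\Sigma$, follow short arcs of $\partial_1,\dots,\partial_r,R$, and let $t$ be the total time spent along $R$. Multiply $U_1$ at the endpoint by $e^{tJ}$ on the right. The result is a point of the orbit of $\theta$, close to $\theta$ in that orbit, with product $Z(x)e^{tJ}$.

This orbit is intrinsic, so $M$ at the endpoint is an analytic function of $(x_1,\dots,x_r,t)$. On such functions our fields act as coordinate derivatives. Their commutators therefore kill the $x_a$, and they kill $\partial_c^km$ for all $c\le r$, $k\ge0$ and all entries $m$ of $M$.

Given an odd entry $(S_j)_{ab}$, choose $c\le r$ outside $\{a,b\}$. Then
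$$m=\langle e_{ac},Me_{bc}\rangle\equiv\sum_j(S_j)_{ab}\,x_c^{j-1}.$$
By (10) and the same Vandermonde inversion, $(S_j)_{ab}$ is congruent to a combination of the $\partial_c^km$ with coefficients depending only on $x_c$. The same reasoning applies to $T_j$. Hence *the commutators of $\partial_1,\dots,\partial_r,R$ send the odd entries of every $S_j$ and $T_j$ into $\mathfrak b^2$.*

**Step 4: The odd entries of $S_j$ and $T_j$ lie in $\mathfrak b^2$.** Take distinct indices $a,b,c$ with $a\le n_L$ and $b,c\le r$, and let $R=R_{bc}$. Define
$$s(y)=\sum_j(S_j)_{ab}\,y^{j-1},\qquad t(y)=\sum_j(T_j)_{ab}\,y^{L-j},\qquad g=z_at-z_bs,$$
where the term $z_at$ is omitted if $a>r$. These polynomials have degree at most $L-2$, because $S_L$ and $T_1$ are identities.

Let $\pi=\mu(x_a,x_c)\mu(x_b,x_c)$. Formula (9) gives $G_{ac}\equiv-z_bs(x_c)/\pi$, and also $G_{ca}\equiv z_ct(x_c)/\pi$ when $a\le r$. Since $RP=GZ^\top+ZG^\top$,
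$$RP_{ac}\equiv\frac{z_c}{\mu(x_a,x_c)}\cdot\frac{g(x_c)}{\mu(x_b,x_c)}.$$
Step 3 and (10) give $\partial_bRP_{ac}\equiv R\partial_bP_{ac}\equiv0$. The first factor above is a unit killed by $\partial_b$. Hence
$$\mu(x_b,y)\,(\partial_bg)(y)-\frac{\partial\mu}{\partial x}(x_b,y)\,g(y)\equiv0 \tag{12}$$
at $y=x_c$. By (10) and Step 3, $\partial_c$ sends the coefficients of this polynomial in $y$ into $\mathfrak b^2$. By (11), congruence (12) therefore holds coefficient by coefficient.

Extend scalars to $\mathbb C$, and substitute $y=\zeta x_b$ with $\zeta^L=1$ and $\zeta\ne1$. Then $\mu=0$, while $\partial\mu/\partial x=Lx_b^{L-2}/(1-\zeta)$ is a unit. So $g(\zeta x_b)\equiv0$ for $L-1$ values of $\zeta$. Since $\deg g\le L-2$, we get $g\equiv0$.

If $a>r$, this says $s\equiv0$. If $a\le r$, it says $z_at\equiv z_bs$. Exchanging $a$ and $b$ leaves $s$ and $t$ unchanged and gives $z_bt\equiv z_as$. As $z_a^2-z_b^2$ is a unit, $s\equiv t\equiv0$. The remaining odd entries of $T_j$, those with an index above $r$, are covered by the same argument for the transposed network.

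**Step 5: All odd entries lie in $\mathfrak b^2$.** We induct on the number of runs. The claim is clear for at most one run. Assume it for at most $k$ runs, and let $w$ have $k$ runs. The claim for $wZ$ and $wZ^\top$ is immediate.

Take distinct $a,b,c$ with $b,c\le r$. By Step 4 and (9), the matrix $G$ defining $R=R_{bc}$ satisfies $G\equiv G_{bc}e_{bc}+G_{cb}e_{cb}$, and both coefficients are units. The input rotation contributes either $0$ or $-w_{ab}\equiv0$ to $Rw_{ac}$. So (6) gives
$$0\equiv Rw_{ac}\equiv G_{bc}\sum_{\text{letters }U_j}w'_{ab}\,x_c^{|w''|/2}+G_{cb}\sum_{\text{letters }U_j^\top}w'_{ab}\,x_c^{|w''|/2}.$$
By Lemma A.1 and induction, only the letters of the rightmost run contribute. They belong to the same sum and carry distinct powers of $x_c$. By (10) and (11), $w'_{ab}\equiv0$ for each of them.

This covers the odd entries with $b\le r$ of all words with $k+1$ runs. The others follow by transposing the word.

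**Step 6: From first-order to exact vanishing.** This is the argument of Nakayama's lemma. Let $\mathfrak j\subseteq\mathfrak b$ be the ideal generated by the odd entries. For $a\le r$, let $\tau_a$ change the sign of the $a$-th basis vector in every layer. These maps fix $\theta^*$ and preserve $\Sigma$, $\mathfrak b$ and $\mathfrak j$. They fix all entries that are not odd, and each odd entry changes sign under one of them.

Setting the odd entries to zero in an expression writes each element of $\mathfrak b$ as an invariant element of $\mathfrak b$ plus an element of $\mathfrak j$. By Step 5, an odd entry $o$ is therefore an invariant function plus some $q\in\mathfrak b\mathfrak j$. If $o\circ\tau_a=-o$, then $2o=q-q\circ\tau_a\in\mathfrak b\mathfrak j$.

The odd entries are polynomials in $\theta$. By Hilbert's basis theorem, finitely many of them, $o_1,\dots,o_l$, generate the same ideal of $\mathbb R[\theta]$ as all of them. Put $\eta=\sum_i|o_i|$. As $\theta\to\theta^*$ in $\Sigma$, each element of $\mathfrak j$ is $O(\eta)$ and each element of $\mathfrak b$ tends to zero. Since every $o_i$ lies in $\mathfrak b\mathfrak j$, we get $\eta\le\eta/2$ near $\theta^*$. So all odd entries vanish on one neighborhood of $\theta^*$ in $\Sigma$.

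**Step 7: Conclusion.** On $\Sigma$, the vanishing of the odd entries of $w$ is equivalent to $\Gamma w=w\Gamma$. Every point of $\mathcal S$ near $\theta^*$ is moved into $\Sigma$ by small rotations of $E_0$ and $E_L$. So these identities hold on $\mathcal S$ near $\theta^*$. They are homogeneous, so they hold on a nonempty open subset of $\mathcal O$. By analyticity they hold on all of $\mathcal O$. ∎

## Appendix D. Proof of Theorem 3.1

Proposition 2.3 gives (iii) $\Leftrightarrow$ (iv), and (ii) $\Rightarrow$ (i) is immediate.

Assume (iv). Near $\theta_0$, the level set of $\mathbf h$ is a manifold of minimal regular points with $\nu=\nu_*$, so (iii) holds at each of them. This manifold is tangent to all $X_G$, so $\phi$ has constant rank $N$ on it. By (iii), the kernel of its differential consists of hidden rotations, which preserve $M$. The constant rank theorem gives $M=K\circ\phi$ locally, with $K$ smooth on a submanifold. Extending $K$ proves (ii).

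Now assume (i) and $r\ge3$. Let $\mathcal O$ be the orbit of $\theta_0$. All its points are minimal and have the same $\nu$. So it suffices to prove $\kappa(\theta)=0$ at a simple $\theta\in\mathcal O$. At simple points, entries of words are taken in singular bases of $Z$.

**Step 1: Splitting into scalar networks.** By Proposition 3.2, all odd entries vanish. For $c\le r$, let $\theta^{(c)}$ be the subnetwork generated by the $c$-th left and right singular vectors. Let $\theta^{(0)}$ be generated by $\ker Z$ and $\ker Z^\top$. These subnetworks are mutually orthogonal, so by minimality
$$\theta=\theta^{(1)}\oplus\dots\oplus\theta^{(r)}\oplus\theta^{(0)}.$$
For $c\ge1$, the block $\theta^{(c)}$ is minimal, with one-dimensional input and output and product $z_c$.

The flow of $X_{e_{cc}}$ moves only $\theta^{(c)}$. By Lemma B.2 applied to this block, $z_c$ increases to infinity along it, and $w_{cc}\sim z_c^{|w|/L}$. So the functions $(T_j)_{cc}$, $1\le j\le L$, are linearly independent along this flow, and so are the $(S_j)_{cc}$. By analyticity this holds on every time interval.

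**Step 2: The scalar blocks lie on one trajectory.** Consider any point obtained from $\theta$ by these flows, with positive $z_1,\dots,z_r$, and take distinct $a,b\le r$. Along $X_{e_{ab}}$ we have $\dot Z=M_{ab}e_{ab}$, where $M_{ab}=\sum_j(S_j)_{aa}(T_j)_{bb}>0$. So $\dot\Gamma=\omega M_{ab}(e_{ab}+e_{ba})$, with $\omega=z_b$ on $E_L$ and $\omega=z_a$ on $E_0$.

Differentiating the $(a,b)$ entry of $\Gamma w=w\Gamma$ gives
$$(z_b^2-z_a^2)\sum_{\text{letters }U_j}w'_{aa}w''_{bb}=M_{ab}\big(\omega_{\rm target}\,w_{bb}-\omega_{\rm source}\,w_{aa}\big). \tag{13}$$
If $z_b<z_a$, move block $b$ forward until $z_b=z_a$. Then (13) gives $w_{aa}=w_{bb}$ for all $w$. By Lemma A.2(a), $\theta^{(a)}$ is isometric to a point of the trajectory of $\theta^{(b)}$. In particular, the $r$ scalar blocks have the same widths, and their imbalances have the same spectra.

**Step 3: An exact separation principle.** Fix a sign $\epsilon$. Suppose that subspaces $\mathcal V(\theta)\subseteq\ker\partial\phi(\theta)$, given at the simple points of $\mathcal O$, are preserved for short times by all the systems
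$$\dot\theta=X_G(\theta),\qquad\dot\xi=\epsilon\,\partial X_G(\theta)\,\xi. \tag{14}$$
Write $d=d^\epsilon_\xi$ for $\xi\in\mathcal V(\theta)$. We prove two claims.

- **(A)** $(dw)_{ab}=0$ for all boundary words $w$ and all distinct $a,b\le r$.
- **(B)** If $(dw)_{cc}=0$ throughout $\mathcal V$ for all $w$ and all $c\le r$, then $dw=0$ for all $w$.

Regard $U_j$ and $U_j^\top$ as independent variables in (1) and its transpose. Then (14) is the linearization of that system in the direction $(\xi_j,\epsilon\xi_j^\top)$. Hence $\frac{\mathrm d}{\mathrm dt}dw=d(X_Gw)$ along (14), where $d$ acts on (6) by the Leibniz rule with $G$ constant.

We prove each claim by induction on runs. Both hold for at most one run, since $dZ=0$. Assume the claim for at most $k$ runs, and let $w$ have $k$ runs. The words $wZ$ and $wZ^\top$ are immediate. Suppose the rightmost run of $w$ is untransposed. In the other case, replace $e_{bc}$ by $e_{cb}$ and $T_j$ by $S_j$ below.

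Fix indices $a,b$, which in case (A) are distinct and at most $r$. Choose $c\le r$ outside $\{a,b\}$, and follow (14) with $G=e_{bc}$, keeping the bases fixed. Then $(dw)_{ac}$ stays zero. In case (B) this is the induction hypothesis. In case (A), only blocks $b$ and $c$ move. So the $a$-th singular vectors and the planes of the $b$-th and $c$-th stay fixed, and the induction hypothesis again applies.

We differentiate at time zero. A transposed letter contributes $d(w'_{ac}w''_{bc})=0$, because both factors vanish. A letter $U_j$ contributes $(dw')_{ab}w''_{cc}+w'_{ab}(dw'')_{cc}$, and the second term vanishes in both cases. By Lemma A.1 and induction,
$$\sum_{U_j\text{ in the rightmost run}}(dw')_{ab}\,(T_j)_{cc}=0$$
throughout $\mathcal V$.

Now follow (14) with $G=e_{cc}$, which keeps the singular bases fixed. For any boundary word $v$, the derivative of $(dv)_{ab}$ is $\sum d(v'_{ac}v''_{cb})=0$. So the coefficients in the last display are constant, while the $(T_j)_{cc}$ are linearly independent. Each $(dw')_{ab}$ therefore vanishes, and Lemma A.1 completes the induction.

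**Step 4: The tangent space of the orbit.** Let $\mathcal V^+=T\mathcal O\cap\ker\partial\phi$. Locally on $\mathcal O$, the field $X_G$ projects to the field $K(Z)G$. So its flow maps fibers of $\phi|_{\mathcal O}$ to fibers, and $\mathcal V^+$ satisfies the hypothesis of Step 3 with $\epsilon=+$.

Fix $c\le r$, and view the $w_{cc}$ as functions on the simple part of $\mathcal O$. Let $\Delta$ be the derivation of the polynomial ring in the symbols $w_{cc}$ given by $\Delta w_{cc}=\sum_{\text{all letters}}w'_{cc}w''_{cc}$. Since odd entries vanish, the motion of the singular vectors does not affect $w_{cc}$ to first order. So (6) gives $X_GF=(u_c^\top Gv_c)\,\Delta F$ for every polynomial $F$.

Consider the vector fields $Y$ that satisfy $YF=\lambda_Y\Delta F$ for all $F$, with $\lambda_Y$ independent of $F$. They are closed under brackets, since $[Y,Y']F=(Y\lambda_{Y'}-Y'\lambda_Y)\Delta F$. By the orbit theorem, every vector of $T\mathcal O$ acts on these functions as a multiple of $\Delta$.

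A vector of $\mathcal V^+$ kills $z_c$, and $\Delta z_c=\|X_{e_{cc}}\|^2>0$. So the multiple is zero, and the vector kills every $w_{cc}$. By (B) and Lemma A.2(b), $\mathcal V^+(\theta)\subseteq\mathfrak k\cdot\theta$. Therefore
$$T_\theta\mathcal O+\mathfrak k\cdot\theta=(\ker\partial\phi)^\perp+\mathfrak k\cdot\theta=\mathcal V^-(\theta)^\perp. \tag{15}$$

**Step 5: Conclusion.** The linearized flows of the $X_G$ preserve the left side of (15), since these flows preserve $\mathcal O$ and commute with hidden rotations. The matrix $\partial X_G$ is a Hessian, hence symmetric. So $\mathcal V^-$ is preserved by (14) with $\epsilon=-$, and Step 3 applies to it.

If $\xi\in\mathcal V^-(\theta)$, its diagonal block $\xi^{cc}$ belongs to $\mathcal V^-(\theta^{(c)})$, and
$$(d^-_\xi w)_{cc}=d^-_{\xi^{cc}}w . \tag{16}$$
Let $\vartheta=\theta^{(1)}\oplus\theta^{(2)}$. This network is minimal, and extension by zero embeds $\mathcal V^-(\vartheta)$ in $\mathcal V^-(\theta)$. On this subspace, (A) shows that only the two diagonal entries of $d^-_\xi w$ can be nonzero. By (7) and (16),
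$$\kappa(\vartheta)\le\kappa(\theta^{(1)})+\kappa(\theta^{(2)}).$$
By Step 2 and (4), all $\kappa(\theta^{(c)})$ with $1\le c\le r$ equal one number $\kappa_0\ge0$. Passing from $\theta^{(1)}$ to $\vartheta$ multiplies each term on the right of (4) by four. Thus $4\kappa_0\le2\kappa_0$, and $\kappa_0=0$.

By (7) and (16), the hypothesis of (B) now holds for $\mathcal V^-$. So $d^-_\xi w=0$ for all $\xi\in\mathcal V^-(\theta)$ and all $w$, and (7) gives $\kappa(\theta)=0$. ∎

## Appendix E. Proof of Theorem 3.3

Fix a simple $\theta\in\mathcal O$, and keep the notation of Appendix D. Along the forward trajectory of the block $\theta^{(r)}$ with the smallest singular value, the scalar $x=P$ has derivative $2z>0$ and tends to infinity. Use it as a parameter, and write $w(x)$ for the value of a boundary word on this trajectory. Put $p(x)=z(x)^2$, so that $p(x)\sim x^L$.

**Step 1: $p$ is a monic polynomial of degree $L$.** By Step 2 of Appendix D, two scalar blocks can be placed independently at any parameters $x,y$ of this trajectory. Equation (13) for $w=P$ and $w=Q$ gives
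$$\sum_jS_j(x)T_j(y)=\frac{p(y)-p(x)}{y-x},\qquad Q(x)=x-\gamma, \tag{17}$$
where $\gamma$ is a constant.

For $L+1$ distinct values $y_k$, the functions $(p(x)-p(y_k))/(x-y_k)$ lie in the span of the $L$ functions $S_j$. They are therefore linearly dependent. Clearing denominators shows that $p$ is a rational function whose numerator has degree at most $L$. Since $p\sim x^L$, it is a monic polynomial of degree $L$.

**Step 2: All words are polynomial.** We claim that $w(x)\in\mathbb R[x]$ if the source and target of $w$ agree, and $w(x)\in z(x)\mathbb R[x]$ otherwise. We induct on runs using Lemma A.1. Words with at most one run, and products with $Z$ or $Z^\top$, are covered by $z^2=p$.

Transposing the network only shifts $x$ by $\gamma$, so we may assume that the rightmost run of $w$ is untransposed. Then $w$ has source $E_0$, and (13) and (17) give
$$\sum_{\text{letters }U_j}w'(x)w''(y)=\begin{cases}(pq)[x,y]&\text{if $w=zq$ has target $E_L$},\\ z(x)\,q[x,y]&\text{if $w=q$ has target $E_0$},\end{cases}$$
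where $q$ is a polynomial by induction. For fixed $y$, the right side has the required form in $x$, and so do the terms outside the rightmost run. The remaining terms are $w'(x)T_j(y)$, with linearly independent $T_j$. So each of these $w'$ has the required form.

**Step 3: The roots are real.** We use the standard trace identity for quiver moment maps. Let $x_0\in\mathbb C$ be a root of $p$. Let $V_i$ be the complex vector space on the words from $E_L$ to $E_i$, modulo the combinations $v$ such that $(uv)(x_0)=0$ for all words $u$ from $E_i$ to $E_L$. The letters act on these spaces by left multiplication.

The polynomial matrix $((uv)(x))_{u,v}$ has rank at most $n_i$ for large real $x$, hence also at $x_0$. So $V_i$ is finite-dimensional. Moreover $V_L=\mathbb C$, with $P$ acting as $x_0$. Also $V_0=0$, because for $i=0$ each $uv$ is divisible by $z^2=p$.

The characteristic polynomial of $H_i(\theta^{(r)})$ annihilates $H_i$ along the whole trajectory, so it annihilates $H_i$ on $V_i$. Thus $\operatorname{tr}_{V_i}H_i$ lies in the countable group $\Lambda\subset\mathbb R$ generated by the eigenvalues of the imbalances of $\theta_0$. By telescoping,
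$$x_0=\operatorname{tr}_{V_L}P-\operatorname{tr}_{V_0}Q=\sum_i\operatorname{tr}_{V_i}H_i\in\Lambda .$$
The same argument with words starting at $E_0$ gives $x_0-\gamma\in\Lambda$. Hence $\gamma\in\Lambda$.

**Step 4: The kernels.** Suppose $n_L>r$. For a skew-symmetric $B$ supported on $\ker Z^\top$, the vector $(0,\dots,0,BU_L)$ lies in $\ker\partial\phi\cap\ker\partial\mathbf h$. Since $\kappa(\theta)=0$, it is a hidden rotation, so $[B,P]=0$. Hence $P$ is a scalar $\rho_L$ on $\ker Z^\top$.

For $u\in\ker Z^\top$, differentiate $\Gamma P=P\Gamma$ along $X_{uv_r^\top}$. Apply the result to $u_r$ and project onto $\ker Z^\top$. With block $r$ at parameter $y$, this gives
$$(y-\rho_L)\sum_jT_j(y)\,S_ju=p(y)\,u .$$
So $p(\rho_L)=0$. Comparing with (17), and using the independence of the $T_j$, gives $S_j=S_j(\rho_L)\mathrm{Id}$ on $\ker Z^\top$.

In the same way, if $n_0>r$, then $Q+\gamma$ acts on $\ker Z$ as a root $\rho_1$ of $p$, and $T_j$ acts there as $T_j(\rho_1)$.

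If both kernels are nonzero, then $M$ kills $uv^\top$ for $u\in\ker Z^\top$ and $v\in\ker Z$, since this matrix is normal to the rank-$r$ manifold. So $p[\rho_L,\rho_1]=0$, and $(x-\rho_1)(x-\rho_L)$ divides $p$. In all cases we can therefore list the roots of $p$ as $\rho_1,\dots,\rho_L$, consistently with these names.

**Step 5: Conclusion.** At $\theta$, we have established the algebraic conditions
$$ZZ^\top=p(P),\qquad PZ=Z(Q+\gamma),\qquad M=p[P,Q+\gamma],$$
$$\operatorname{rank}\,(Z\mid P-\rho_L)\le r,\qquad\operatorname{rank}\,(Z^\top\mid Q+\gamma-\rho_1)\le r .$$
In the expression for $M$, the matrix $P$ acts on the left and $Q+\gamma$ on the right.

Every simple point of $\mathcal O$ satisfies these conditions for some $(\rho,\gamma)$ in the countable set $\Lambda^{L+1}$. So one choice works on a subset of $\mathcal O$ of positive measure. By analyticity it works on all of $\mathcal O$.

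Fix that choice. At any simple point, $x_a=P_{aa}$ solves $p(x_a)=z_a^2$ for $a\le r$. Along the flow of $X_{e_{aa}}$, it increases to infinity while $p(x_a)$ stays positive. So it lies to the right of all roots of $p$, where $p$ is increasing, and it is the largest solution. The conditions above now give $M=K_\rho(Z)$. Simple points are dense, and $K_\rho$ is continuous on matrices of rank $r$. So the identity holds at every point of $\mathcal O$ where $Z$ has rank $r$. ∎
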